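# The Optimal Error of Matrix Factorization for Private Training with Random Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private model training reduces the effect of noise in two ways: by correlating it across steps through a matrix factorization, and by keeping the composition of the batches random and secret. We determine how much the two achieve together. For $n$ steps of SGD and $k$ epochs, the smallest mean squared error under $(\varepsilon,\delta)$-differential privacy, over all factorizations and all balanced sampling schemes, is

$$(1+o(1))\left[\frac{8k^2\log(1/\delta)}{9\varepsilon^2}+\frac{\log n}{2\pi^2}+\frac{\log(1/\delta)\log\log n}{\pi^2}\right].$$

This holds for fixed $\varepsilon$ as $n\to\infty$ and $\delta\to0$, uniformly in $k$. The optimum is attained by drawing new batches in every epoch and using an explicit, tapered variant of the banded square root. Under $b$-min-separation with $b=n/k$, the last two terms are multiplied by $k$. The results cover momentum, and in high dimension the lower bounds hold for every additive noise distribution.

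## 1 Introduction

We consider *differentially private (DP) training* with the *matrix factorization (MF) mechanism* (Denisov et al., 2022). The iterates of SGD are the product of a *workload matrix* $A$ with the stacked gradients. A factorization $A=BC$ determines the covariance of the noise that is added to them.

Kalinin and Lampert (2024) introduced the *banded square root (BSR)* and asked whether its error is optimal when each data item participates $k=n/b$ times, at least $b$ steps apart. Kalinin et al. (2025) showed that the optimal error is $\Theta(k+\sqrt k\log n)$ times the Gaussian noise multiplier. Both works calibrate the noise to the worst participation pattern, so they effectively treat the batches as public.

In centralized training, the batches can be random and secret, which amplifies privacy. Choquette-Choo et al. (2023, 2024, 2025) combined amplification with correlated noise. Later work improved the samplers and the privacy accounting (Dong and Ganesh, 2026; Schuchardt and Kalinin, 2026; McKenna and Ganesh, 2026). Dong and Özgür (2026) studied the best sampler for independent noise.

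For correlated noise, these methods are mostly compared numerically. The best explicit bound we know is for the non-adaptive binary tree with one shuffled epoch, whose noise multiplier exceeds the Gaussian one by a factor $O(\sqrt{\log\log(1/\delta)})$ (Choquette-Choo et al., 2024). To our knowledge, even the order of the optimal error has remained open.

Our starting point is a computation in the proof of Theorem 7 of Kalinin and Lampert (2024): the inner product of two columns of the square root is logarithmic in their distance. If the participation time is secret, the likelihood ratio is therefore an average of exponentials of a log-correlated Gaussian field. This is a discrete *Gaussian multiplicative chaos* (Kahane, 1985). Such an average can stay close to one although the sensitivity diverges. We find how much information each time scale may carry before this fails.

Our main contributions are:

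1. We introduce the **tapered square root (TSR)**, an explicit banded factorization whose noise can be generated with $O(\log n)$ stored vectors. We prove its privacy for adaptively chosen gradients.
2. We prove a **lower bound for every balanced sampler and every factorization**, with no assumption on signs or structure. It **matches TSR, including the leading constants**.
3. We determine the **asymptotic cost of min-separation**, and the **number of epochs needed to match full-batch training**.

For $\delta=1/n$, fixed $\varepsilon$ and no momentum, the results compare as follows.

| Setting | Mean squared error |
|---|---|
| Public min-separated patterns, optimum (Kalinin et al., 2025) | $\Theta(k^2\log n+k\log^3n)$ |
| Shuffled binary tree, $k=1$ (Choquette-Choo et al., 2024) | $O(\log^2n\,\log\log n)$ |
| Secret min-separated patterns, optimum (this work) | $\sim\big(\frac{8k^2}{9\varepsilon^2}+\frac{k\log\log n}{\pi^2}\big)\log n$ |
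| All balanced samplers, optimum (this work) | $\sim\big(\frac{8k^2}{9\varepsilon^2}+\frac{\log\log n}{\pi^2}\big)\log n$ |

## 2 Background

Let $n=kb$ with integers $k,b\ge1$. The workload of SGD with momentum $0\le\beta<1$ is the lower triangular Toeplitz matrix $A\in\mathbb R^{n\times n}$ with first column $\big(\frac{1-\beta^{i}}{1-\beta}\big)_{i=1}^n$. Every data item independently draws a secret set $S\subseteq[n]$ of steps. The law of $S$ is the *sampler*.

**Definition 1.** A sampler is **balanced** if $\Pr[i\in S]=1/b$ for every $i$ and $\mathbb E|S|^2\le2k^2$.

The first condition gives all batches the same expected size. The second excludes schemes that ignore most items and use a few very often. Poisson sampling and uniformly random $k$-subsets are balanced, as are the following two schemes.

- **Fixed order.** The item draws a uniform position in $[b]$ and uses it in all $k$ epochs. This is balls-in-bins batching (Choquette-Choo et al., 2025; Chua et al., 2025).
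- **Fresh order.** The item draws an independent uniform position in each epoch.

Fixed order is the only balanced sampler with $b$-min-separated patterns. Indeed, each window of $b$ consecutive steps contains at most one participation, and one in expectation. It thus contains exactly one, so $S$ is periodic.

In each step $i\in S$, the item adds a vector of norm at most one to row $i$ of $X\in\mathbb R^{n\times d}$. This vector may depend on earlier outputs. For a factorization $A=BC$, possibly rectangular, the mechanism outputs the rows of

$$\widehat\Theta=B(CX+Z)=AX+BZ,$$

where $Z$ has i.i.d. standard Gaussian entries. The noise scale is absorbed into $B$ and $C$.

Write $\delta_\varepsilon(P,Q)=\sup_E\,(P(E)-e^\varepsilon Q(E))$. The mechanism is **$(\varepsilon,\delta)$-DP** if $\delta_\varepsilon(P,Q)\le\delta$ whenever $P,Q$ are its output laws on datasets that differ by adding or removing one item. We require this for all $d$ and all choices of the contributed vectors.

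**Definition 2.** The **expected approximation error** is $\mathcal E(B,C)=\|B\|_F/\sqrt n$.

This is the error of Kalinin and Lampert (2024), except that it includes the noise multiplier.

**Notation.** We set $L=\log n$, $\ell=\log(1/\delta)$ and, for $\rho\in\{1,k\}$,

$$q=\frac k\rho,\qquad \Psi_\rho=\frac{8k^2\ell}{9\varepsilon^2}+\frac{\rho}{\pi^2}\Big(\frac L2+\ell\log L\Big).$$

We fix $\varepsilon>0$, $\beta$, and an accuracy $\eta>0$ below a small absolute constant. The constants in $O(\eta)$ are absolute, and those in $O_\eta(\cdot)$ depend on $\eta,\varepsilon,\beta$. The phrase *for large $L,\ell$* means that both exceed a threshold depending only on $\eta,\varepsilon,\beta$. No relation between $n$ and $\delta$ is assumed, and $k$ is any divisor of $n$.

## 3 Tapered Square Root Factorization

The upper and the lower bound are governed by the same convex function,

$$F_\ell(t)=2\big(\sqrt{\ell+t}-\sqrt\ell\big)^2 .$$

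Roughly, it is the largest squared signal-to-noise ratio that can be hidden among $e^t$ locations with failure probability $e^{-\ell}$. Our factorization spends this budget on the first $t$ logarithmic time scales, for all $t$ simultaneously.

Let $\rho=1$ for fresh order and $\rho=k$ for fixed order. Set

$$a=\frac{\eta\min\{\varepsilon,1\}}{16},\qquad \ell'=\log\frac{4q}{\eta^3a\delta},\qquad \gamma=\frac{\eta^3a^2}{48q\ell'},\qquad \mu_0=\frac{(1-2\eta)\varepsilon}{\sqrt{2\ell}}.$$

For $b\ge2$ and $h=1,\dots,H=\lfloor(\log b)/\eta\rfloor$, let $t_h=\eta h$ and $x_h=e^{t_h}/b$, with $t_0=0$. Let $\lambda_h\in(0,1)$ solve $(1-\lambda_h)/\sqrt{\lambda_h}=x_h$. Define

$$v_h=\min\Big\{(1-\eta)^2\big(F_{\ell'}(t_h)-F_{\ell'}(t_{h-1})\big),\ \gamma e^{\eta^2t_h/2}\Big\},\qquad s(\theta)=\sum_{h=1}^Hv_h\frac{1-\lambda_h^2}{|1-\lambda_he^{\mathrm i\theta}|^2}.$$

**Lemma 1 (Spectral square root).** There are $c_0>0$ and $\zeta_h\in(\lambda_{h+1},\lambda_h)$ such that

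$$c(z)=c_0\frac{\prod_{h<H}(1-\zeta_hz)}{\prod_{h\le H}(1-\lambda_hz)}=\sum_{j\ge0}c_jz^j$$

satisfies $|c(e^{\mathrm i\theta})|^2=s(\theta)$. All $c_j$ are non-negative. The lower triangular Toeplitz matrix $T$ with first column $c_0,\dots,c_{b-1}$ satisfies $(T^\top T)_{ij}\le\sum_hv_h\lambda_h^{|i-j|}$.

*Proof sketch.* The zeros and poles of $s$ interlace. See Appendix A.2.

**Definition 3 (Tapered Square Root).** The **TSR factorization** is $C=\operatorname{diag}(C_1,\dots,C_k)$ and $B=AC^{-1}$. The first $b-1$ rows of $C_j\in\mathbb R^{b\times b}$ are those of $T/\sqrt\rho$. Its last row is $\omega_j(1,\dots,1)$, where $\omega_j>0$ and

$$\omega_j^2=\mu_0^2\,\frac{\sqrt{k-j+1}}{\sum_{i=1}^k\sqrt i}.$$

For $b=1$ only the last rows are present. We then recover the weighted diagonal factorization of Kalinin et al. (2026).

The ordinary square root of the prefix-sum matrix has squared frequency response $1/|1-e^{\mathrm i\theta}|$. At frequency $\theta=e^t/b$, TSR multiplies this by about $\pi F_{\ell'}'(t)$, a factor that vanishes towards the time scale $b$. The hard cut of BSR is thus replaced by a taper.

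### 3.1 Efficiency

The matrix $C$ is lower triangular, non-negative and $b$-banded. Computing it requires $H-1$ scalar root searches in known intervals. Since $c$ is rational of degree $H$, the noise $C^{-1}Z$ can be generated with $O(\eta^{-1}\log b)$ stored vectors, as for the buffered Toeplitz matrices of Dvijotham et al. (2024).

### 3.2 Privacy

**Theorem 1 (Privacy of TSR).** For large $\ell$, TSR with $\rho=1$ is $(\varepsilon,\delta)$-DP under fresh order, and TSR with $\rho=k$ is $(\varepsilon,\delta)$-DP under fixed order.

*Proof sketch.* The last rows form a Gaussian mechanism that takes almost the whole budget $\varepsilon$. For the other rows, we build up the likelihood ratio one time scale at a time and cap the weight of each possible position. The caps remove little mass. The square root of the capped ratio is a Lipschitz function of each new scale, so it concentrates. See Appendix A.3.

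### 3.3 Approximation Quality

**Theorem 2 (Approximation error of TSR).** For large $L,\ell$, TSR satisfies

$$(1-\beta)^2\,\mathcal E(B,C)^2\le(1+O(\eta))\,\Psi_\rho .$$

*Proof sketch.* The epoch sums give the first term of $\Psi_\rho$. By Parseval's identity, the error within an epoch is essentially $\frac{\rho}{\pi^2}\int_1^Ldt/F_\ell'(t)$. See Appendix A.4.

**Theorem 3 (Lower bound).** For large $L,\ell$, every factorization that is $(\varepsilon,\delta)$-DP under some balanced sampler satisfies

$$(1-\beta)^2\,\mathcal E(B,C)^2\ge(1-O(\eta))\,\Psi_1 .$$

Under fixed order, the same holds with $\Psi_k$ in place of $\Psi_1$.

*Proof sketch.* We split the error by frequency. One linear test bounds the lowest frequencies. For the others, we use that a participation creates a jump in the iterates, which a conjugate Fourier series detects. Scanning for this jump at resolution $e^{-t}$ gives one constraint for each $t$. The bound follows by combining all of them. See Appendix A.5.

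Since $\eta$ is arbitrary, Theorems 1 to 3 give our main result.

**Corollary 1 (Optimal error).** Fix $\varepsilon$ and $\beta$, and let $n\to\infty$ and $\delta\to0$. Uniformly in $k$, the infimum of $\mathcal E^2$ over all balanced samplers and all $(\varepsilon,\delta)$-DP factorizations is

$$(1+o(1))\,\frac{\Psi_1}{(1-\beta)^2}.$$

If the patterns must be $b$-min-separated, it is $(1+o(1))\Psi_k/(1-\beta)^2$.

The next two results show that Gaussian noise is no restriction in high dimension, and that rescaling the ordinary square root is not enough.

**Theorem 4 (Arbitrary additive noise).** Let $L,\ell$ be large and fix a balanced sampler. For each $d$, let $\Xi_d\in\mathbb R^{n\times d}$ be random, independent of the data and batches, and such that $AX+\Xi_d$ is $(\varepsilon,\delta)$-DP. Then the bounds of Theorem 3 hold with $\liminf_{d\to\infty}\mathbb E\|\Xi_d\|_F^2/(nd)$ in place of $\mathcal E^2$.

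**Theorem 5 (Untapered square root).** Let $k=1$, $\beta=0$, and let $L,\ell$ be large. If $B=\sigma A^{1/2}$, $C=A^{1/2}/\sigma$ is $(\varepsilon,\delta)$-DP under fixed order, then $\mathcal E^2=\Omega(L\ell/\varepsilon^2)$.

Both proofs are in Appendix A.6.

**Discussion.** Let $\delta=n^{-\Theta(1)}$.

1. For one epoch, secret batches reduce the optimal squared error from order $\log^3n$ to order $\log n\log\log n$. Its leading term does not depend on $\varepsilon$. The square root, which is asymptotically optimal for public batches, now loses a factor $\Omega(\log n/\log\log n)$.
2. The first term of $\Psi_\rho$ is the optimum for *full-batch training*, where each item contributes to all $n$ steps with weight $1/b$. This follows by rescaling the case $k=n$ of Corollary 1. Mini-batches use $b$ times fewer gradients, and they attain this error up to $1+o(1)$ if and only if $k\gg\sqrt{\log\log n}$. With min-separation the condition is $k\gg\log\log n$. With public patterns, $\Omega(\log^2n)$ epochs are necessary.
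3. Fresh order is asymptotically at least as good as Poisson sampling. It beats fixed order by an unbounded factor when $1\ll k\ll\log\log n$.

## 4 Conclusion and Discussion

We determined the optimal error of MF when the sampler and the factorization are chosen jointly, and gave an explicit mechanism that attains it.

The results are asymptotic. Our remainder terms decay slowly, the constants in Definition 3 are not tuned, and we report no experiments. We therefore do not claim that TSR beats numerically optimized factorizations at practical sizes. Our analysis also leaves open weight decay, shuffling with exactly equal batch sizes, and noise that depends on the data.

## Appendix A: Complete Proofs

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Differentiation gives $1/F_\ell'(t)=\big(\ell+t+\sqrt{\ell(\ell+t)}\big)/(2t)$. Hence

$$\frac12+\frac\ell t\le\frac1{F_\ell'(t)}\le\frac12+\frac\ell t+\frac12\sqrt{\frac\ell t},\qquad \frac{F_\ell(t)}{F_\ell'(t)^2}=\frac{\ell+t}2.\tag{1}$$

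We use four published results.

- **Dominating pair** (Choquette-Choo et al., 2024, Lemma 4.5). Let $S$ take finitely many values. Suppose that the rows of a matrix are released in order with standard Gaussian noise. Suppose that row $i$ depends on $S$ and on earlier outputs, and has norm at most $m_S(i)$. Then both divergences $\delta_\varepsilon$ between this release and pure noise are at most those between $\mathbb E_S\,\mathcal N(m_S,I)$ and $\mathcal N(0,I)$.
- **Kahane's inequality** (Kahane, 1985). For a centered Gaussian vector $G\in\mathbb R^b$, let $W(G)=\frac1b\sum_ie^{G(i)-\operatorname{Var}G(i)/2}$. If $\operatorname{Cov}G\le\operatorname{Cov}G'$ entrywise, then $\mathbb Ef(W(G))\le\mathbb Ef(W(G'))$ for convex $f$ of at most linear growth.
- **Gaussian concentration** (Boucheron et al., 2013, Theorem 5.5). If $f$ is $\kappa$-Lipschitz and $Z$ is standard Gaussian, then $\mathbb Ee^{p(f(Z)-\mathbb Ef(Z))}\le e^{p^2\kappa^2/2}$.
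- **Ehrhard's inequality** (Ehrhard, 1983). For standard Gaussian measure $Q$ and non-empty convex sets $K_1,K_2$,
$$2\,\Phi^{-1}\big(Q(\tfrac{K_1+K_2}2)\big)\ge\Phi^{-1}(Q(K_1))+\Phi^{-1}(Q(K_2)).$$

### A.1 Useful Lemmas

The first lemma is our amplification bound. Truncating along a barrier is a standard device for multiplicative chaos (see Berestycki, 2017). We use a continuous cap, which gives control of all moments.

**Lemma 2.** Let $G_1,\dots,G_H\in\mathbb R^b$ be independent centered Gaussian vectors. Suppose that the covariance $\Sigma_h$ of $G_h$ has constant diagonal $v_h>0$ and operator norm at most $b\kappa_h$. Let $V_h=v_1+\dots+v_h$ and $W=W(\sum_hG_h)$. For any real $r_1,\dots,r_H$ there is a random variable $0<\widetilde W\le W$ with

$$\mathbb E(W-\widetilde W)\le\sum_h\bar\Phi\Big(\frac{r_h-V_h/2}{\sqrt{V_h}}\Big),\qquad \mathbb E\widetilde W^p\le\exp\Big(\frac{p^2}2\sum_h\kappa_he^{r_h}\Big)\quad\text{for all }p\ge0.$$

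*Proof.* Define

$$f_0(i)=1,\qquad f_h(i)=\min\big\{f_{h-1}(i)e^{G_h(i)-v_h/2},\,e^{r_h}\big\},\qquad W_h=\frac1b\sum_if_h(i),$$

and let $\widetilde W=W_H$. Put $Y_h(i)=\sum_{g\le h}G_g(i)-V_h/2$. Then $f_H(i)\le e^{Y_H(i)}$, with equality unless $Y_h(i)>r_h$ for some $h$. Under the probability measure with density $e^{Y_H(i)}$, the variable $Y_h(i)$ has law $\mathcal N(V_h/2,V_h)$. A union bound gives the first claim.

For the second, condition on $G_1,\dots,G_{h-1}$ and write $G_h=\Sigma_h^{1/2}Z$. The function $W_h$ of $Z$ is positive and locally Lipschitz. Almost everywhere, $\nabla W_h=\Sigma_h^{1/2}u/b$ for a vector $u$ with $0\le u_i\le f_h(i)$. Thus

$$\|\nabla W_h\|^2\le\frac{\kappa_h}b\sum_if_h(i)^2\le\kappa_he^{r_h}W_h .$$

So $\sqrt{W_h}$ is Lipschitz with constant $\frac12\sqrt{\kappa_he^{r_h}}$. By Jensen's inequality, its conditional mean is at most $\sqrt{W_{h-1}}$. Gaussian concentration yields

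$$\mathbb E\big[e^{2p(\sqrt{W_h}-\sqrt{W_{h-1}})}\,\big|\,G_1,\dots,G_{h-1}\big]\le e^{p^2\kappa_he^{r_h}/2}.$$

Iterate this bound and use $W_0=1$ and $\log W_H\le2(\sqrt{W_H}-1)$. ∎

The second lemma deduces one direction of privacy from the other. Ehrhard's inequality is used for lower deviations as in Paouris and Valettas (2018).

**Lemma 3.** Let $Q=\mathcal N(0,I)$, let $P$ be a finite mixture of translates of $Q$, and let $M=dP/dQ$. If $0<a\le\frac1{16}$, $\delta\le\frac12$ and $\mathbb E_Q(M-1-a)_+\le a\delta/2$, then $\delta_{16a}(P,Q)$ and $\delta_{16a}(Q,P)$ are at most $\delta/2$.

*Proof.* The first bound follows from $e^{16a}\ge1+a$.

For the second, note that $\mathbb E_Q(1-M)_+=\mathbb E_Q(M-1)_+\le5a/4$. Markov's inequality gives

$$Q(M\le1-3a)<\tfrac12,\qquad Q(M>1+2a)\le\delta/2 .$$

The function $M$ is convex. Hence $K_1=\{M\le1-8a\}$ and $K_2=\{M\le1+2a\}$ are convex, and $(K_1+K_2)/2\subseteq\{M\le1-3a\}$. Ehrhard's inequality gives $Q(K_1)\le1-Q(K_2)\le\delta/2$, which is also true if $K_1$ is empty. Finally, $\delta_{16a}(Q,P)\le Q(M<e^{-16a})\le Q(K_1)$. ∎

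**Lemma 4.** Fix $K\ge1$, and let $\ell$ exceed a threshold depending on $\eta,\varepsilon,K$. Let $m\ge0$ be random with $\mathbb Em^2\le K(\mathbb Em)^2<\infty$. If $\delta_\varepsilon(\mathbb E\,\mathcal N(m,1),\mathcal N(0,1))\le\delta$, then

$$\mathbb Em\le\mu:=\frac{(1+4\eta)\varepsilon}{\sqrt{2\ell}}.$$

*Proof.* Suppose not. Then $m'=m\mu/\mathbb Em\le m$ has mean $\mu$ and second moment at most $K\mu^2$. Let $\tau=(1-\eta)\sqrt{2\ell}$. Since $(m'-\tau)_+\le m'^2/(4\tau)$,

$$\mathbb E\min\{m',\tau\}\ge\mu':=\mu-\frac{K\mu^2}{4\tau}>0.$$

The function $\bar\Phi$ is convex on $[0,\infty)$, so

$$e^\varepsilon\bar\Phi(\tau)+\delta\ \ge\ \mathbb E\bar\Phi(\tau-m)\ \ge\ \bar\Phi(\tau-\mu')\ \ge\ e^{\mu'\tau-\mu'^2/2}\,\bar\Phi(\tau).$$

As $\ell\to\infty$, we have $\delta/\bar\Phi(\tau)\to0$, while the last exponent tends to $(1+4\eta)(1-\eta)\varepsilon>\varepsilon$. This is a contradiction. ∎

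### A.2 Proof of Lemma 1

Let $y=|1-e^{\mathrm i\theta}|$. From $|1-\lambda_he^{\mathrm i\theta}|^2=\lambda_h(x_h^2+y^2)$ we obtain

$$s(\theta)=\sum_hv_h\frac{x_h\sqrt{x_h^2+4}}{x_h^2+y^2}.\tag{2}$$

As a rational function of $y^2$, this has $H$ simple poles with positive residues. Its $H-1$ zeros are therefore $-\xi_h^2$ for some $\xi_h\in(x_h,x_{h+1})$. Defining $\zeta_h\in(0,1)$ by $(1-\zeta_h)/\sqrt{\zeta_h}=\xi_h$ gives the product form.

Each factor $(1-\zeta_hz)/(1-\lambda_hz)$ has non-negative coefficients because $\zeta_h<\lambda_h$. So does $1/(1-\lambda_Hz)$. Consequently, $(T^\top T)_{ij}\le\sum_{r\ge0}c_rc_{r+|i-j|}$. The right side is the Fourier coefficient of $s$ at $i-j$, which equals $\sum_hv_h\lambda_h^{|i-j|}$. ∎

### A.3 Proof of Theorem 1

**Reduction.** We argue as in Choquette-Choo et al. (2025, Lemma 3.2). Condition on the patterns of all other items. Their contributions are then functions of earlier outputs and can be subtracted from $CX+Z$. Since $C$ is lower triangular and non-negative, the remaining item contributes a vector of norm at most $(C\mathbf 1_S)_i$ to row $i$. It thus suffices to compare $\mathbb E_S\,\mathcal N(C\mathbf 1_S,I)$ with $\mathcal N(0,I)$.

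Each epoch contains exactly one participation. The last coordinate of block $j$ therefore has mean $\omega_j$ for every $S$. These $k$ coordinates are independent of the others and form a Gaussian mechanism of sensitivity $\mu_0$. For large $\ell$,

$$\mu_0\sqrt{2\log(2/\delta)}+\mu_0^2/2\le(1-\eta)\varepsilon,$$

so they are $((1-\eta)\varepsilon,\delta/2)$-DP. This settles $b=1$. For $b\ge2$, by composition, it remains to show that the other coordinates are $(\eta\varepsilon,\delta/2)$-DP.

We may release all $b$ rows of $T/\sqrt\rho$ in every epoch, since deleting rows is post-processing. The likelihood ratio $M$ is then distributed as a product of $q$ independent copies of $W(T^\top Z)$. For fresh order this is immediate. For fixed order, $M=W\big(T^\top k^{-1/2}\sum_jZ_j\big)$, where $Z_j$ is the noise of epoch $j$. By Lemma 3, it suffices to prove

$$\mathbb E(M-1-a)_+\le a\delta/2.\tag{3}$$

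We apply Lemma 1 and Kahane's inequality to one factor at a time. This lets us replace each factor by $W(\sum_hG_h)$, where the $G_h$ are independent with covariances $\Sigma_h=(v_h\lambda_h^{|i-j|})_{ij}$. Bounding row sums gives

$$\|\Sigma_h\|\le v_h\frac{1+\lambda_h}{1-\lambda_h}=v_h\frac{\sqrt{x_h^2+4}}{x_h}\le3bv_he^{-t_h}.$$

Apply Lemma 2 to each factor, with $\kappa_h=3v_he^{-t_h}$ and $r_h=(1-\eta^2)t_h$. Let $\widetilde M$ be the product of the capped factors.

**Removed mass.** Put $u=\sqrt{\ell'+t_h}$ and $w=\sqrt{\ell'+\eta^2t_h}$, so that $r_h=u^2-w^2$. Since $w\ge\eta u$,

$$w-\sqrt{\ell'}=\frac{\eta^2t_h}{w+\sqrt{\ell'}}\le\frac{\eta t_h}{u+\sqrt{\ell'}}=\eta\big(u-\sqrt{\ell'}\big).$$

Therefore $V_h\le(1-\eta)^2F_{\ell'}(t_h)\le2(u-w)^2$. The function $(r_h-V/2)/\sqrt V$ decreases in $V$ and equals $\sqrt2\,w$ at $V=2(u-w)^2$. The $h$-th term in Lemma 2 is thus at most $e^{-w^2}=e^{-\ell'-\eta^3h}$. Summing over $h$ and the $q$ independent factors, each of mean one, gives

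$$\mathbb E(M-\widetilde M)\le qe^{-\ell'}/\eta^3.$$

**Moments.** By the choice of $v_h$ and $\gamma$,

$$q\sum_h\kappa_he^{r_h}\le3q\gamma\sum_{h\ge1}e^{-\eta^3h/2}\le\frac{6q\gamma}{\eta^3}=\frac{a^2}{8\ell'}.$$

Take $p=4\ell'/a\ge1$ and use $\log(1+a)\ge a/2$. Then

$$\mathbb E(\widetilde M-1-a)_+\le\frac{\mathbb E\widetilde M^p}{(1+a)^{p-1}}\le2\exp\Big(\frac{p^2a^2}{16\ell'}-\frac{pa}2\Big)=2e^{-\ell'}.$$

The two contributions add up to at most $2qe^{-\ell'}/\eta^3=a\delta/2$, which proves (3). ∎

### A.4 Proof of Theorem 2

The workload is $E_\beta$ times the prefix-sum matrix, where $E_\beta$ is lower triangular Toeplitz with first column $(\beta^i)_{i\ge0}$. Since $\|E_\beta\|\le1/(1-\beta)$, it suffices to treat $\beta=0$.

The noise added in epoch $j$ sums to a variable of variance $\omega_j^{-2}$. A sum over a proper initial part of an epoch has variance at most $\rho U$. Here $U$ is the sum of squares of the first $b$ Taylor coefficients of $1/((1-z)c(z))$, and $U=0$ if $b=1$. Different epochs are independent, so

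$$\mathcal E^2\le\frac1k\sum_{j=1}^k\frac{k-j+1}{\omega_j^2}+\rho U=\frac{\big(\sum_{j\le k}\sqrt j\big)^2}{k\mu_0^2}+\rho U\le\frac{\frac49k^2+4k}{\mu_0^2}+\rho U.\tag{4}$$

Define the polynomial $g$ by

$$(1-z)g(z)=1-\frac{z^b}{b}(1+z+\dots+z^{b-1}).$$

Its first $b$ coefficients equal one, and $c$ has no zero in the closed unit disc. Parseval's identity gives

$$U\le\frac1\pi\int_0^\pi\frac{|g(e^{\mathrm i\theta})|^2}{s(\theta)}\,d\theta .$$

Write $y=2\sin(\theta/2)=e^t/b$. From the definition of $g$ and from (2),

$$|g|\le\min\Big\{2b,\ \frac2y,\ \frac{1+2e^{-t}}y\Big\},\qquad s(\theta)\ge\sum_h\frac{2v_hx_h}{x_h^2+y^2}=\frac1y\sum_h\frac{v_h}{\cosh(t_h-t)}.$$

The $v_h$ are non-decreasing, and $1/v_1=O_\eta(q\ell')$ because $F_{\ell'}(\eta)\ge\eta^2/(2\ell'+2\eta)$. Let $\Delta=1+\log(1/\eta)$. We cover the domain of integration by three ranges.

*Case 1: $t\le\Delta+2$.* This range has length $O_\eta(1/b)$ in $\theta$. The term $h=1$ gives $1/s=O_\eta(1/(bv_1))$. With $|g|\le2b$, the contribution is $O_\eta(q\ell')$.

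*Case 2: $t\ge\log b-\Delta$.* Here $|g|=O_\eta(1)$, and the term $h=H$ gives $s\ge v_1/4$. The contribution is again $O_\eta(q\ell')$.

*Case 3: $\Delta+2<t<\log b-\Delta$.* Every multiple of $\eta$ in $[t-\Delta,t+\Delta]$ is one of the $t_h$. Since $\int_{\mathbb R}dx/\cosh x=\pi$, a Riemann sum gives

$$\eta\sum_{|t_h-t|\le\Delta}\frac1{\cosh(t_h-t)}\ge\pi-O(\eta).$$

For these $h$, convexity of $F_{\ell'}$ gives

$$v_h\ge\eta\min\big\{(1-\eta)^2F_{\ell'}'(t-\Delta-1),\ \gamma e^{\eta^2(t-\Delta)/2}\big\}.$$

Also $|g|\le(1+\eta)/y$ and $d\theta\le(1+O(\eta))\,y\,dt$. The contribution is therefore at most

$$\frac{1+O(\eta)}{\pi^2}\Big(\int_1^L\frac{dt}{F'_{\ell'}(t)}+\frac2{\eta^2\gamma}\Big).$$

Using (1), the three cases yield

$$U\le\frac{1+O(\eta)}{\pi^2}\Big(\frac L2+\ell'\log L+\sqrt{\ell'L}\Big)+O_\eta(q\ell').$$

We have $\ell'-\ell=\log q+O_\eta(1)$, so $\rho(\ell'-\ell)=O_\eta(k)$. Substituting into (4),

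$$\mathcal E^2\le(1+O(\eta))\Psi_\rho+O_\eta\big(k\ell+k^2+k\log L+\rho\sqrt{\ell'L}\big).$$

The remainder is $o(\Psi_\rho)$ uniformly in $k$ as $L,\ell\to\infty$. This follows from $k^2=O_\eta(\Psi_\rho/\ell)$ and

$$k\ell\le\frac{k^2\ell+\ell\log L}{\sqrt{\log L}},\qquad k\log L\le k^2+\log^2L,\qquad \sqrt{\ell'L}\le\frac{L+\ell'\log L}{\sqrt{\log L}}.\qquad∎$$

### A.5 Proof of Theorem 3

In this proof, $\rho=1$ for a general balanced sampler and $\rho=k$ for fixed order. The symbols $t_h,v_h,V_h,H$ are defined anew.

We compare the empty dataset with a single item that contributes a fixed vector $u_i$ in step $i\in S$. The outputs are $BZ$ and $\sum_{i\in S}A_iu_i^\top+BZ$, where $A_i$ is column $i$ of $A$.

Let $\varphi_\nu$, for $-n/2<\nu\le n/2$, be the orthonormal Fourier basis of $\mathbb C^n$. Set

$$N_\nu=\frac{(1-\beta)^2}n\|B^\top\varphi_\nu\|^2,\qquad\text{so that}\qquad\sum_\nu N_\nu=(1-\beta)^2\mathcal E^2 .$$

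All $N_\nu$ are positive, since $B$ has full row rank. A real circulant matrix $J$ with eigenvalues $m_\nu$ satisfies

$$\frac{(1-\beta)^2}n\|JB\|_F^2=\sum_\nu|m_\nu|^2N_\nu.\tag{5}$$

**Step 1: low frequencies.** Let $\nu_0=\lceil\eta^{-2}\rceil$, let $\Pi$ be the projection onto the frequencies $|\nu|\le\nu_0$, and let $N_{\rm low}=\sum_{|\nu|\le\nu_0}N_\nu$.

The vector $(1-\beta)A_i$ has entries in $[0,1]$. It differs from the indicator of $\{i,\dots,n\}$ by $O_\eta(1)$ in norm. For $\nu\neq0$, the squared Fourier coefficient of that indicator is at most $n/(4\nu^2)$. Hence, for large $n$,

$$\sqrt{n-i+1}-2\eta\sqrt n\le(1-\beta)\|\Pi A_i\|\le\sqrt n .$$

Take $d=n$ and $u_i=\Pi A_i/\|\Pi A_i\|$, with $u_i=0$ if $\Pi A_i=0$. Consider the statistic $(1-\beta)\operatorname{tr}(\Pi\widehat\Theta)/\sqrt{nN_{\rm low}}$. By (5), it is standard normal without the item. With the item, it is shifted by

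$$m=\frac{\sum_{i\in S}(1-\beta)\|\Pi A_i\|}{\sqrt{nN_{\rm low}}}.$$

Since the sampler is balanced,

$$\mathbb Em\ge\frac{(\frac23-2\eta)k}{\sqrt{N_{\rm low}}},\qquad \mathbb Em^2\le\frac{2k^2}{N_{\rm low}}\le8(\mathbb Em)^2.$$

Lemma 4 now gives

$$N_{\rm low}\ge(1-O(\eta))\frac{8k^2\ell}{9\varepsilon^2}.\tag{6}$$

**Step 2: frequency bands.** Let $t_0=\Gamma(q+\log k)$, where $\Gamma\ge2$ is a sufficiently large constant depending on $\eta,\varepsilon,\beta$. In particular, $e^{t_0}\ge\nu_0$. We will prove

$$\sum_{|\nu|>\nu_0}N_\nu\ge(1-O(\eta))\frac\rho{\pi^2}\Big(\frac L2+\ell\log L\Big)-O(\rho\ell t_0).\tag{7}$$

This is trivial if $L\le2t_0$. So assume $L>2t_0$, which implies $b\ge\sqrt n$.

Let $t_h=(1+\eta)^ht_0$, and let $H\ge1$ be maximal with $t_H\le(1-\eta)L$. For $1\le h\le H$, let $\mathcal B_h$ be the set of integers in $(e^{t_{h-1}},e^{t_h}]$. Define

$$w_h=t_h-t_{h-1},\qquad v_h=\frac{w_h^2}{\pi^2\sum_{|\nu|\in\mathcal B_h}N_\nu},\qquad V_h=v_1+\dots+v_h .$$

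Steps 3 and 4 show that privacy forces

$$\rho V_h\le(1+O(\eta))F_\ell(t_h)\qquad\text{for all }h\le H.\tag{8}$$

**Step 3: a jump detector.** The following filter is a weighted form of the conjugate-series test of Lukács (1920). Fix $h$ and define

$$K(x)=\sum_{g\le h}\frac{v_g}{w_g}\sum_{\nu\in\mathcal B_g}\frac{\cos(2\pi\nu x/n)}\nu,\qquad\Lambda=\sum_{g\le h}\frac{v_g}{w_g}\le\frac{V_h}{\eta\Gamma q}.$$

With $n'=n/\rho$, the kernel has three properties:

- (K1) $K(x)\ge(1-\eta)(V_h-\Lambda)$ if $|x|\le\eta ne^{-t_h}/(2\pi)$.
- (K2) $K(x)\ge-4\Lambda$ for all $x$.
- (K3) $|K(x)|\le\Lambda$ if $x$ has distance at least $\eta n'/16$ from $n\mathbb Z$.

For (K1), all cosines are at least $1-\eta$, and $\sum_{\nu\in\mathcal B_g}1/\nu\ge w_g-1$.

For the other two, Abel summation gives

$$\Big|\sum_{\nu=\nu_1}^{\nu_2}\frac{\cos\nu\phi}\nu\Big|\le\frac1{\nu_1\sin(\phi/2)}\le\frac\pi{\nu_1\phi}\qquad(0<\phi\le\pi).$$

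In each band, the terms with $\nu\le1/\phi$ are positive and the others sum to at least $-\pi$. This proves (K2). Under the condition of (K3), each band sum has absolute value at most $8ke^{-t_0}/\eta\le1$, which proves (K3).

Let $R$ be the cyclic shift, $(Ry)_i=y_{i-1}$ with $y_0=y_n$. Define

$$D=(I-R)(I-\beta R),\qquad J=\big(K(i-i')\big)_{i,i'}\,D .$$

The matrix $D-A^{-1}$ is supported on its first two rows, and the absolute values of its entries sum to at most $4$. The entries of $A$ are at most $1/(1-\beta)$. Thus, whenever $i-1$ and $i-2$ satisfy the condition of (K3),

$$\big|(JA_{i'})_i-K(i-i')\big|\le\frac{4\Lambda}{1-\beta}\qquad\text{for all }i'.\tag{9}$$

For $\nu\in\mathcal B_g$ with $g\le h$, the eigenvalues of $J$ at $\pm\nu$ have modulus at most

$$\frac{v_g}{w_g}\cdot\frac n{2\nu}\cdot\frac{2\pi\nu}n\Big(1-\beta+\frac{2\pi\nu}n\Big)\le(1+\eta)(1-\beta)\frac{\pi v_g}{w_g},$$

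where we used $\nu\le n^{1-\eta}$. All other eigenvalues vanish. By (5) and the definition of $v_g$,

$$\|JB\|_F^2/n\le(1+\eta)^2V_h.\tag{10}$$

**Step 4: scanning.** We use a maximum test. Such tests appear in Arias-Castro et al. (2008) for paths in trees and in Chua et al. (2024) for shuffled DP-SGD.

Let $S_0=S\cap[n']$. For both values of $\rho$, the set $S$ consists of $\rho$ translates of $S_0$ by multiples of $n'$. Moreover, $\Pr[i\in S_0]=q/n'$ and $\mathbb E|S_0|^2\le2q^2$.

Take $d=\rho$, and let $u_i$ be the $\lceil i/n'\rceil$-th standard basis vector. For $i\in[n']$, set

$$Y_i=\sum_{j=1}^\rho(J\widehat\Theta)_{i+(j-1)n',\,j}.$$

The noise in $Y_i$ is Gaussian with some variance $\sigma_i^2>0$. The columns of $Z$ are independent, so by (10) the average of $\sigma_i^2$ over $i\in[n']$ is at most $(1+\eta)^2\rho V_h$. By Markov's inequality, the set

$$\mathcal G=\Big\{i\in[n']:\ \sigma_i^2\le(1+\eta)^3\rho V_h,\quad \tfrac\eta8n'\le i\le(1-\tfrac\eta8)n'\Big\}$$

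has at least $\eta n'/2$ elements. Choose $\mathcal G'\subseteq\mathcal G$ of size at most $7e^{t_h}/\eta$ such that every point of $\mathcal G$ is within $\eta ne^{-t_h}/(2\pi)$ of $\mathcal G'$.

Let $\Omega$ be the event that $S_0$ meets $\mathcal G$ and $|S_0|\le8q/\eta$. We have

$$\mathbb E|S_0\cap\mathcal G|\ge\frac{\eta q}2,\qquad \mathbb E\big[|S_0|\,\mathbf 1\{|S_0|>8q/\eta\}\big]\le\frac{\eta q}4 .$$

It follows that $\Pr[\Omega]\ge\eta^2/32$.

On $\Omega$, by (K1), (K2) and (9), some $i\in\mathcal G'$ has

$$\mathbb E[Y_i\mid S]\ge\rho\Big[(1-\eta)(V_h-\Lambda)-\frac{8q}\eta\Big(4+\frac4{1-\beta}\Big)\Lambda\Big]\ge(1-2\eta)\rho V_h,$$

provided that $\Gamma$ is large. For this $i$, the conditional mean of $Y_i/\sigma_i$ is at least

$$\mu:=(1-2\eta)(1+\eta)^{-3/2}\sqrt{\rho V_h}.$$

Define $z(x)$ by $\bar\Phi(z(x))=e^{-x}$, and let $c_*=\log\big(32(1+e^\varepsilon)/\eta^2\big)$. Consider the event

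$$\max_{i\in\mathcal G'}Y_i/\sigma_i>\tau:=z(\ell+t_h+c_*).$$

Without the item, its probability is at most $\delta$ by a union bound. With the item, it is at least $\frac{\eta^2}{32}\bar\Phi(\tau-\mu)$. Privacy therefore implies $\bar\Phi(\tau-\mu)\le e^{c_*-\ell}$, that is,

$$\mu\le z(\ell+t_h+c_*)-z(\ell-c_*).$$

Mills' inequality gives $z'(x)=\bar\Phi(z)/\Phi'(z)\le1/z(x)$ when $z(x)>0$, and $z(x)\sim\sqrt{2x}$. For large $\ell$, we thus have $z'(x)\le(1+\eta)/\sqrt{2(x+c_*)}$ on $[\ell-c_*,\infty)$. Integrating,

$$\mu\le(1+\eta)\sqrt{F_\ell(t_h+2c_*)}\le(1+\eta)\Big(1+\frac{2c_*}{t_h}\Big)\sqrt{F_\ell(t_h)}.$$

The last step uses that $\sqrt{F_\ell}$ is concave and vanishes at zero. Since $t_h\ge\Gamma$, this proves (8).

**Step 5: combining the constraints.** By (8), there is $\chi=1-O(\eta)$ such that the numbers $\tilde v_h=\chi\rho v_h$ have partial sums at most $F_\ell(t_h)$. Let

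$$f_h=F_\ell(t_h)-F_\ell(t_{h-1}),\qquad y_h=w_h/f_h .$$

By convexity, $y_h$ is non-increasing and $1/F_\ell'(t_h)\le y_h\le1/F_\ell'(t_{h-1})$. The partial sums of $\tilde v_h-f_h$ are at most $F_\ell(t_0)$. Abel summation and (1) give

$$\sum_hy_h^2\tilde v_h\le\sum_hy_h^2f_h+y_1^2F_\ell(t_0)\le\sum_hw_hy_h+\frac{\ell+t_0}2 .$$

Now use $w_h^2/\tilde v_h\ge2w_hy_h-y_h^2\tilde v_h$, then (1), and finally $w_h/t_h\ge\log(t_h/t_{h-1})/(1+\eta)$. This yields

$$\sum_h\frac{w_h^2}{\tilde v_h}\ge\sum_hw_h\Big(\frac12+\frac\ell{t_h}\Big)-\frac{\ell+t_0}2\ge\frac{t_H}2+\frac\ell{1+\eta}\log\frac{t_H}{t_0}-\frac\ell2-t_0 .$$

The left side equals $\frac{\pi^2}{\chi\rho}\sum_h\sum_{|\nu|\in\mathcal B_h}N_\nu$, and $t_H\ge(1-2\eta)L$. This proves (7).

Adding (6) and (7) gives

$$(1-\beta)^2\mathcal E^2\ge(1-O(\eta))\Psi_\rho-O(\rho\ell t_0).$$

Finally, $\rho t_0=O_\eta(k^{3/2})$ and $k^{3/2}\le(k^2+\log L)/(\log L)^{1/4}$. The remainder is therefore $o(\Psi_\rho)$ uniformly in $k$. ∎

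### A.6 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Appendix A.5 uses privacy only for two non-adaptive sequences $(u_i)$. Both have dimension at most $n$, and neither depends on $B$. Place them in the first $n$ coordinates of $\mathbb R^d$.

As in Wei et al. (2026), multiply $\Xi_d$ on the right by an independent Haar orthogonal matrix. This preserves the error. It also preserves privacy, because the admissible gradients are rotation invariant.

Assume that the limit inferior $E_*$ is finite, and let $W_d=\Xi_d\Xi_d^\top/d$. Along a subsequence, $W_d$ converges in law to some $W$ with $\mathbb E\operatorname{tr}W/n\le E_*$.

The rotated noise is distributed as $\sqrt d\,W_d^{1/2}O_d$, where $O_d\in\mathbb R^{n\times d}$ is independent of $W_d$ and has uniformly random orthonormal rows. The first $n$ columns of $\sqrt d\,O_d$ converge in law to a standard Gaussian matrix $Z$. The Gram matrix of the other $d-n$ output columns, divided by $d$, differs from $W_d$ by a term that tends to zero in probability.

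A function of the output thus converges in law to $(AX+W^{1/2}Z,\,W)$. The privacy inequality passes to the limit, since it can be tested on continuous functions with values in $[0,1]$.

In the limit, $W$ is public and independent of the data. The conditional divergences $\delta_1(W),\delta_2(W)$ for the two sequences therefore each have mean at most $\delta$. By Markov's inequality,

$$\Pr\big[\operatorname{tr}W/n\le(1+\eta)E_*\big]\ge\frac\eta{1+\eta},\qquad \Pr\big[\delta_1(W)+\delta_2(W)>4\delta/\eta\big]\le\frac\eta2 .$$

Hence some value of $W$ has trace at most $(1+\eta)nE_*$ and both divergences at most $4\delta/\eta$. Adding independent noise of arbitrarily small variance makes it invertible. Apply Appendix A.5 with $B=W^{1/2}$ and with $4\delta/\eta$ in place of $\delta$. This changes $\ell$ by a constant, and hence $\Psi_\rho$ by a factor $1-o(1)$. ∎

*Proof of Theorem 5.* The Toeplitz coefficients of $A^{1/2}$ are $\Theta((j+1)^{-1/2})$ (Kalinin and Lampert, 2024). Take $d=1$ and $u_i=1$. The statistic $n^{-1/2}\mathbf 1^\top(CX+Z)$ has unit variance. A participation in step $i$ shifts it by $m=\Theta\big(\sqrt{(n-i+1)/n}\,/\sigma\big)$.

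Thus $\mathbb Em=\Theta(1/\sigma)$ and $\mathbb Em^2=O(1/\sigma^2)$, and Lemma 4 gives $\sigma^2=\Omega(\ell/\varepsilon^2)$. The claim follows from $\mathcal E^2=\sigma^2\|A^{1/2}\|_F^2/n=\Theta(\sigma^2L)$. ∎
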